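\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title[Hardness of Training Linear-Control Systems]
{Hardness of Training Gaussian Linear-Control Systems in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear-control system $\dot x=\sum_i F_i(x)u_i$ learns a diffeomorphism
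from $M$ observations by minimizing, over all $L^2$ controls, the training
error plus a multiple of $\|u\|_{L^2}^2$. We prove that this problem is
intractable for the Gaussian system of Agrachev and Sarychev in every fixed
dimension $n\geq2$, and for its enlargements by affine fields and by
polynomial multiples of the Gaussian. For the quadratic loss and similar
losses, with the regularization parameter given as part of the input, no
randomized polynomial-time algorithm approximates the optimal cost within a
factor $2^{(\log M)^\gamma}$, for any $\gamma<1$, unless
$\mathsf{NP}=\mathsf{RP}$. This holds even if the target is $C^k$-close to
the identity and the inputs are small perturbations, given to high
precision, of a uniform grid. The proof builds a read-only memory out of
flows, with capacity optimal up to logarithmic factors, and combines it
with a reduction modeled on Hirahara's hardness theorem for learning
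programs.
\subsection*{Keywords}
Deep Learning, Linear-Control System, Optimal Control, NP-hardness,
Hardness of Approximation.
\subsection*{MSC2020 classification}
Primary: 68Q17, 68T07. Secondary: 49J15, 93B05.
\end{abstract}

\maketitle

\section{Introduction}

The layers of a Residual Neural Network can be read as the time steps of a
control system \cite{E17,HR17}, and its training then becomes an Optimal
Control problem. Scagliotti \cite{S} proposed an architecture whose
continuous-time model is
\begin{equation}\label{eq:sys}
\dot x=\sum_{i=1}^lF_i(x)u_i,\qquad x\in\R^n,\quad
u\in\U:=L^2([0,1],\R^l).
\end{equation}
The fields $F_i$ are fixed, and only the control is learned. We write
$\Phi_u$ for the flow of \eqref{eq:sys} at time $1$. The basic example is
the \emph{Gaussian system}
\begin{equation}\label{eq:gauss}
\dot x=v+g(x)w,\qquad g(x):=e^{-|x|^2/2\nu},
\end{equation}
with controls $v,w\in\R^n$ and a fixed $\nu>0$. Agrachev and Sarychev
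\cite{AS} showed that, for $n\geq2$, its flows connect any two ensembles of
$M$ distinct points and approximate on compact sets all diffeomorphisms
diffeotopic to the identity; see also \cite{CLT}. The experiments in
\cite{S} use \eqref{eq:gauss} in the plane, enlarged by linear fields and by
quadratic multiples of $g$.

Given observations $y^j=\Psi(x^j)$, $j=1,\ldots,M$, of a diffeomorphism
$\Psi$, the training strategy of \cite{S} is to minimize
\begin{equation}\label{eq:cost}
\F^M(u):=\frac1M\sum_{j=1}^M a\big(\Phi_u(x^j)-y^j\big)
+\frac\beta2\|u\|_{L^2}^2,
\end{equation}
where $a$ is a loss function and $\beta>0$. The guarantee of small
generalization error proved there concerns global minimizers with small
$\beta$, whereas the two proposed algorithms are descent methods. This
leaves open whether any efficient algorithm can come close to the global
minimum.

The classical hardness results for training do not answer this question.
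They concern networks with a prescribed number of neurons, either in growing
dimension \cite{BR} or in the plane \cite{FH}, and the difficulty is to
decide whether those neurons suffice to fit the data. In \eqref{eq:cost}
the dimension and the fields are fixed, the parameter space is
infinite-dimensional, and the data can always be fitted exactly. In the
analogous shallow problem, namely two-layer ReLU networks of unrestricted
width with weight decay in fixed dimension, the global minimum can be
computed in polynomial time \cite{PE}.

We prove that the deep problem is hard. Our hypotheses are that $n\geq 2$,
that the system contains \eqref{eq:gauss}, and that every field is affine
up to a localized analytic term (Assumption~\ref{ass}). They cover all the
concrete systems of \cite{S}. Let $G\approx2^{(\log M)^\gamma}$ with any
$\gamma\in(0,1)$, and let $\e=M^{-A}$ with any integer $A\geq0$. For labels
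of the form $y^j=x^j\pm\e e_1$ and a given budget $T$,
Theorem~\ref{thm:main} shows that it is $\mathsf{NP}$-hard, under randomized
reductions, to distinguish between the following cases:
\begin{itemize}
\item some control of norm at most $T$ fits every label within $\e/M$;
\item every control of norm at most $GT$ misses a third of the labels by at
least $\e/2$.
\end{itemize}
Consequently, for the quadratic loss and for the loss used in \cite{S},
the value $\inf\F^M$ cannot be approximated within the factor
$2^{(\log M)^\gamma}$ in polynomial time unless $\mathsf{NP}=\mathsf{RP}$
(Corollary~\ref{cor:main}). For large $A$ the target is $C^k$-close to the
identity. For $A=0$ even a small constant additive error is out of reach.
To our knowledge, these are the first $\mathsf{NP}$-hardness results for
norm-regularized training of a continuous-depth network of fixed dimension
and width.

The results are worst-case statements about the continuous-time functional
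\eqref{eq:cost}. The hard inputs are very close to a uniform grid, but their
low-order digits are essential.

The reduction follows the plan by which Hirahara \cite{H} proved that
finding a short program consistent with a sample is $\mathsf{NP}$-hard.
Each label is hidden in the corresponding input and encrypted with long
random keys, in such a way that a small set of keys suffices to recover the
labels only if a given formula is satisfiable. To transfer this idea we
must measure the information in a flow by the norm of its control.
Relations between weight norms and circuit size or description length are
known for other architectures \cite{J,Mu}, and the control cost is studied
as a geodesic distance in \cite{CLLS}. A relation with polynomial losses
would be useless here, since the available gap is smaller than every power
of $M$. We need matching bounds: a flow of norm $T$ is described by about
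$T^{n+2}$ bits, and any table of $T^{n+2}$ bits can be consulted at cost
about $T$. Moreover, the table must be consulted repeatedly without losing
the state of the computation, although the plane offers no spare
coordinate.

Several ingredients of the construction are known in other settings. These
are the realization of maps by rescaling near a point \cite{Tu}, the use of
coordinates as stacks \cite{Mo}, reversible computation \cite{B}, the
storage of many bits in one real parameter \cite{BMM}, and encryption by
products of randomly chosen key bits \cite{ADR}.

Section~\ref{sec:not} contains the assumptions and the entropy bound. In
Section~\ref{sec:pl} we realize piecewise affine maps and Boolean circuits
by flows, and in Section~\ref{sec:mem} we construct the memory.
Section~\ref{sec:keys} treats the probabilistic part of the reduction. The
main results are proved in Section~\ref{sec:hard}.

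\section{Notations and Preliminary Results}\label{sec:not}

Logarithms are in base $2$. The letters $C,c$ denote positive constants that
may change from line to line. In Sections~\ref{sec:not}--\ref{sec:mem} they
depend only on the system. We write $x=(x_1,x')$ with $x'\in\R^{n-1}$, and
$\Omega(r):=\{z\in\mathbb C^n:|\mathrm{Im}\,z|<r(1+|\mathrm{Re}\,z|)\}$.
The following hypothesis is in force throughout.

\begin{assumption}\label{ass}
We have $n\geq2$, and:
\begin{itemize}
\item[(i)] the linear span of $F_1,\ldots,F_l$ contains the fields $e_k$ and
$g\,e_k$, $k=1,\ldots,n$;
\item[(ii)] for some $c_0\in(0,1)$, each $F_i$ is the sum of an affine field
and of a field that extends holomorphically to $\Omega(c_0)$, where its
modulus is at most $c_0^{-1}e^{-c_0|z|}$.
\end{itemize}
\end{assumption}

Condition (ii) holds for every field of the form $Bx+b+g(x)p(x)$ with $p$
polynomial.

Let $\G$ be the group of flows of \eqref{eq:gauss} generated by piecewise
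constant controls. Its elements are analytic, and it contains the
translations. We say that $\Phi\in\G$ has \emph{length at most} $T$ if it is
generated by a control with $\int(|v|+|w|)\,dt\leq T$. Length is subadditive
under composition and invariant under inversion. By (i) and a change of
time, such a $\Phi$ equals $\Phi_u$ for some $u$ with $\|u\|_{L^2}\leq CT$.
Gronwall's inequality gives
\begin{equation}\label{eq:der}
\|D\Phi^{\pm1}\|_\infty+\|D^2\Phi^{\pm1}\|_\infty\leq e^{C(1+T)}.
\end{equation}

We need the approximation theorem of \cite{AS} in the $C^1$ topology.

\begin{lemma}\label{lem:dense}
Every diffeomorphism of $\R^n$ diffeotopic to the identity is a limit of
elements of $\G$ in $C^1$ on compact sets.
\end{lemma}

\begin{proof}
The flow of $g(\cdot-b)w$ belongs to $\G$ for all $b,w\in\R^n$. The
Lie--Trotter formula converges in $C^1$, so the closure of $\G$ contains the
flow of every finite sum of such fields. Taking difference quotients in
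$b$, we see that these sums approximate $gp$ for every polynomial field
$p$. Hence they approximate every smooth field in $C^1$ on compact sets.
Finally, on a compact set, a diffeomorphism diffeotopic to the identity is a
$C^1$ limit of products of flows of compactly supported fields.
\end{proof}

The next estimate is the only property of the system needed for the lower
bound on the cost. It rests on the classical count of Taylor coefficients
of analytic functions \cite{KT}.

\begin{proposition}\label{prop:entropy}
For $T\geq2$, the set $\{\Phi_u:\|u\|_{L^2}\leq T\}$ has an $e^{-T}$-net
$\mathcal N$ in $C^0([0,1]^n)$ with $\log|\mathcal N|\leq CT^{n+2}\log T$.
\end{proposition}

\begin{proof}
Call a flow of \eqref{eq:sys} \emph{short} if its control has $L^1$-norm at
most a small constant $\ell_0$. Under such a control, a complex trajectory
starting at $z\in\Omega(c_0/2)$ moves by at most $C\ell_0(1+|z|)$. Thus it
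remains in $\Omega(c_0)$ and satisfies $1+|z(t)|\geq(1+|z|)/2$. Comparing it
with the flow of the affine parts, we write a short flow as an affine map
with bounded coefficients plus a map $\Delta$ that is holomorphic on
$\Omega(c_0/2)$ and satisfies $|\Delta(z)|\leq Ce^{-c|z|}$.

Let $k\geq2$. Outside a ball of radius $Ck$ we have $|\Delta|\leq e^{-k}$.
Cover this ball by $C\log k$ cubes, where a cube centered at $x$ has side
$c(1+|x|)$. For $c$ small, Cauchy's estimates show that on each cube
$\Delta$ is determined within $e^{-k}$ by $Ck^n$ Taylor coefficients, each
given with $Ck$ digits. The affine part takes $Ck$ more digits. Hence there
are $2^{Ck^{n+1}\log k}$ short flows such that every short flow differs from
one of them by at most $Ce^{-k}(1+|x|)$ on $\R^n$.

If $\|u\|_{L^2}\leq T$, then $\Phi_u$ is a product of $\lceil T/\ell_0\rceil$
short flows. Each of them is $C$-Lipschitz and multiplies $1+|x|$ by at most
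$C$. Replacing every factor by its approximation changes $\Phi_u$ on
$[0,1]^n$ by at most $e^{CT-k}$. It remains to take for $k$ a large multiple
of $T$.
\end{proof}

\section{Simulation of Piecewise Affine Maps and Circuits}\label{sec:pl}

For $\mu>0$, let $\sigma_\mu(s):=\mu s$ if $s\geq0$ and
$\sigma_\mu(s):=s/\mu$ if $s\leq0$. We use the same symbol for the map
$x\mapsto(\sigma_\mu(x_1),x')$.

\begin{definition}
A \emph{letter of height} $k\geq1$ is either a map $\sigma_\mu$ with
$e^{-k}\leq\mu\leq e^k$, or a map $x\mapsto Bx+b$ with $\det B>0$ and
$\|B\|,\|B^{-1}\|,|b|\leq e^k$. A \emph{word of height} $k$ is a composition
of such letters.
\end{definition}

A word with $L$ letters and height $k$ is $e^{Lk}$-Lipschitz, and its inverse
is a word of height $2k$. An increasing piecewise affine homeomorphism of
one coordinate, with a bounded number of pieces, is a word with a bounded
number of letters. So is the shear that adds $b\,(x_i-t)_+$ to $x_j$, for
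$i\neq j$. Indeed, conjugating a linear shear by $x_i\mapsto x_i+(x_i-t)_+$
produces this shear up to a linear one. In both cases the height is $O(k)$ if
the coefficients, and the reciprocals of the slopes of the homeomorphism,
are at most $e^k$.

We first realize the homogeneous letters near the origin.

\begin{lemma}\label{lem:letter}
Let $P$ be a letter of height $k$ that is linear or equal to $\sigma_\mu$,
and let $0<\delta\leq e^{-Ck}$. There is $\Phi\in\G$ of length at most
$C\log(1/\delta)$ such that $|\Phi(x)-P(x)|\leq\delta^{1+c}$ for
$|x|\leq\delta$.
\end{lemma}

\begin{proof}
Let $\phi^t$ and $\psi^t$ be the flows of
\[
X=\big(g(x-e_1)-g(e_1)\big)e_1,\qquad
\tilde X=\big(g(e_1)-g(x-3e_1)\big)e_1 .
\]
They belong to $\G$, have length at most $C(1+|t|)$, and preserve $x'$.

\emph{Linear letters.} The map $\phi^t$ fixes $0$, with derivative
$\mathrm{diag}(e^{\kappa t},1,\ldots,1)$, where $\kappa:=g(e_1)/\nu$. Since
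\eqref{eq:gauss} is invariant under rotations, every positive definite
symmetric matrix of height $k$ is the derivative at $0$ of a flow of length
$Ck$ fixing $0$. The positive definite matrices of height $1$ form a compact
symmetric set that generates $GL^+(n)$. By Baire's theorem, some power of
this set contains the compact group $SO(n)$. The polar decomposition now
gives a flow $\Phi$ of length $Ck$ with $\Phi(0)=0$ and $D\Phi(0)=P$. By
\eqref{eq:der}, the error is at most $e^{Ck}\delta^2$.

\emph{The letter $\sigma_\mu$ on the axis.} On the line $x'=0$, with
coordinate $s$, both flows preserve the interval $(-\infty,2)$. The only
zero of $X$ in this interval is $0$. Let $\zeta:(-\infty,2)\to\R$ be the
linearizing coordinate, defined by $\zeta'X=\kappa\zeta$ and $\zeta'(0)=1$.
At $s=2$ both fields vanish with derivative $-\kappa$, so
$\zeta\asymp(2-s)^{-1}$ and $\tilde X/X=1+O(2-s)$ as $s\to2$. As
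$s\to-\infty$, $|\zeta|$ grows exponentially and
$\tilde X/X=-1+O(e^{-cs^2})$. Therefore $\tilde X$ takes the form
\[
\dot\zeta=\kappa\zeta\,\tilde X/X=\kappa|\zeta|+O(1),\qquad\zeta\in\R .
\]
If $e^{\kappa b}=\mu$, the flow of $\kappa|\zeta|$ at time $b$ is
$\sigma_\mu$. Thus $\psi^b=\sigma_\mu+O(e^{Ck})$ in the coordinate $\zeta$.
For $\eta\leq e^{-Ck}$ put $H:=\phi^{-t}\psi^b\phi^t$, where
$e^{\kappa t}=\eta^{-2}$. Since $\sigma_\mu$ is positively homogeneous and
$\zeta(s)=s+O(s^2)$,
\begin{equation}\label{eq:H}
H(s)=\sigma_\mu(s)+O(e^{Ck}\eta^2),\qquad |s|\leq4\eta .
\end{equation}

\emph{Nearby lines.} On a parallel line with $|x'|\leq\delta$, the two fields
differ from those on the axis by $O(\delta^2)$. As $H$ has length
$C\log(1/\eta)$, it changes by at most $\delta^2\eta^{-C_1}$. We choose
$\eta:=\delta^{1/(C_1+2)}$, so that \eqref{eq:H} holds on all these lines.
On each of them, $X$ has a zero $s_0=O(\delta^2)$ with derivative
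$\kappa+O(\delta^2)$. It also has a linearizing coordinate
$(s-s_0)+O((s-s_0)^2)$ on a fixed interval, with uniform constants, and
\eqref{eq:H} remains valid in this coordinate on $[-3\eta,3\eta]$. Put
$\Phi:=\phi^{-t'}H\phi^{t'}$ with $e^{\kappa t'}=\eta/\delta$. Using
homogeneity again, we get $\Phi=\sigma_\mu+O(e^{Ck}\eta\delta)$ for
$|x|\leq\delta$, as required.
\end{proof}

Let $Q:=[-2,2]^n$. In suitable coordinates, every word can be simulated on
$Q$. It is important below that the cost is linear in the height and in the
number of correct digits.

\begin{proposition}\label{prop:sim}
There is a diffeomorphism $\chi$ of $\R^n$, analytic near $Q$ and equal to
the identity outside a compact set, with $\chi((0,1)^n)\supset Q$ and the
following property. For every word $P$ with $L$ letters and height $k$, and
every $\eta\in(0,1/2)$, there is $\Phi\in\G$ of length at most
\[
CL\big(Lk+\log(1/\eta)\big)
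\]
such that $|\chi^{-1}\Phi\chi(\xi)-P(\xi)|\leq\eta$ whenever $\xi\in Q$ and
$P(\xi)\in Q$.
\end{proposition}

\begin{proof}
The previous proof provides $Z\in\G$ with $Z(0)=0$ and $DZ(0)=\frac12\Id$.
This contraction has no resonances. By Poincar\'e's theorem
\cite[Chapter~5]{Ar} there is an analytic germ
$\chi_0(\xi)=\xi+O(|\xi|^2)$ with $Z(\chi_0(\xi))=\chi_0(\xi/2)$. Fix $r>0$
such that $\xi\mapsto\chi_0(r\xi)$ embeds a closed ball containing $2Q$. By
Lemma~\ref{lem:dense} there is $\Phi_0\in\G$ with
$\Phi_0^{-1}(Q)\subset\chi_0(r(0,1)^n)$. We set
$\chi(\xi):=\Phi_0(\chi_0(r\xi))$ on this ball, and extend it to $\R^n$ by
the disc theorem \cite{P}.

Let $\delta:=2^{-j}r$. The map $x\mapsto\delta P(x/\delta)$ is a product of
$L$ homogeneous letters and of translations of size at most $\delta e^k$.
All the intermediate images of $2\delta Q$ lie in the ball of radius
$\delta_1/2$, where $\delta_1:=e^{CLk}\delta$. Replace each homogeneous letter
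by the flow given by Lemma~\ref{lem:letter} for the radius $\delta_1$, and
call the product $\hat P$. On $2\delta Q$ the accumulated error is at most
$Le^{Lk}\delta_1^{1+c}$. If $j$ is a large multiple of $Lk+\log(1/\eta)$, it
follows that
\[
\hat P(\chi_0(\delta\xi))=\chi_0(\delta\tilde\xi)\quad\text{with}\quad
|\tilde\xi-P(\xi)|\leq\eta
\]
whenever $\xi,P(\xi)\in Q$. Hence
$\Phi:=\Phi_0Z^{-j}\hat PZ^j\Phi_0^{-1}$ has the required properties.
\end{proof}

We call $\chi^{-1}\Phi\chi$ a \emph{$\chi$-flow}, and give it the length of
$\Phi\in\G$. Estimate \eqref{eq:der} and Lemma~\ref{lem:dense} hold for
$\chi$-flows too.

Let $\D_m:=(2^{-m}\mathbb Z\cap[0,1))^n$. We identify its points with strings
of $nm$ bits, padding shorter strings with zeros. The \emph{cell} of
$z\in\D_m$ is the cube $\{|\xi-z|_\infty\leq2^{-m-2}\}$. A $\chi$-flow
\emph{implements} $\pi:\D_m\to\D_{m'}$ if it maps the cell of each $z$ into
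the cell of $\pi(z)$. The size of a Boolean circuit counts its inputs,
outputs and gates.

\begin{lemma}\label{lem:box}
Let $\pi:\D_m\to\D_{m'}$ be computed by a circuit of size $s$, and let
$k\geq s$ be an integer. There is a word $W_{\pi,k}$ with at most $Cs^2$
letters and height $Ck$ such that
\begin{equation}\label{eq:box}
W_{\pi,k}(\xi)=\pi(z)+2^{-k}\xi\quad\text{if }z\in\D_m,\ \
|\xi-z|_\infty\leq2^{-m}\big(\tfrac12-2^{-k}\big).
\end{equation}
In particular, a $\chi$-flow of length at most $Cs^5$ implements $\pi$.
\end{lemma}

\begin{proof}
For $Y\in\mathbb Z^n$, integers $b,t$ and $i\neq j$, consider the instruction
``add $b$ to $Y_j$ if $Y_i\geq t$''. A product of two of the shears described
above performs it simultaneously, by translations, on all the cubes of
half-side $\frac12-2^{-k}$ centered at integer points. It is enough to send
$2^mz$ to $2^mz+2^{m+k}\pi(z)$ by $Cs^2$ instructions with coefficients at
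most $2^{Ck}$. Composing with the dilation by $2^m$ before, and by
$2^{-m-k}$ after, then gives \eqref{eq:box}.

Regard $Y_i$ as a stack of $l_i$ binary digits, with the most significant on
top, where $l_i$ does not depend on $z$. Zeros can be placed on a stack, and
top digits known to be zero can be removed, just by changing $l_i$. Let
$\varpi$ be a permutation of $\{0,\ldots,2^r-1\}$, with $r\leq3$. The two
successive updates
\[
Y_j\leftarrow Y_j+2^{l_j}\varpi\big(\lfloor Y_i/2^{l_i-r}\rfloor\big),\qquad
Y_i\leftarrow Y_i-2^{l_i-r}\varpi^{-1}\big(\lfloor Y_j/2^{l_j}\rfloor\big)
\]
remove the top $r$ digits of stack $i$ and place their image under $\varpi$
on stack $j$. They use at most $14$ instructions.

Collect all the digits on the first two stacks, and view these as the two
halves of a tape. With $O(s)$ moves we can bring together any three of
$O(s)$ digits and apply a reversible gate to them. By the standard
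reversible simulation \cite{B}, $O(s)$ such gates transform $(z,0,0)$ into
$(z,\pi(z),0)$. With $O(s^2)$ further moves we discard the auxiliary zeros
and sort the digits. At the end, stack $i$ holds, from the bottom, the digits
of $z_i$, a block of $k-m'$ zeros, and the digits of $\pi_i(z)$. Each block of
zeros is inserted when the digits below it are in their final position, and
it is never moved.

The last assertion follows from Proposition~\ref{prop:sim}, with $k=2s$ and
$\eta=2^{-m'-3}$.
\end{proof}

\section{Flows as Read-Only Memories}\label{sec:mem}

Let $T\geq2$ be a power of two. We shall store $T^{n+2}$ bits as $T^{n+1}$
real numbers, each of which encodes $T$ bits. The numbers are attached to
the nodes
\[
\Xi:=\big\{(i_1/T^2,\,i_2/T,\ldots,i_n/T):i\in\mathbb Z^n\big\}\cap[0,1)^n .
\]

\begin{lemma}\label{lem:words}
Put $T_1:=CT\log^2T$. For every $w:\Xi\to[-1,1]$ there is a vector field $Y$
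with $\|Y\|_{C^1}\leq e^{T_1}$ and $Y(\alpha)=w(\alpha)e_2$ for
$\alpha\in\Xi$, such that for every $0<\tau\leq e^{-T_1}$ some $\chi$-flow
$\Theta$ of length at most $T_1$ satisfies
\[
\|\Theta-\Id-\tau Y\|_\infty\leq e^{T_1}\tau^2 .
\]
\end{lemma}

\begin{proof}
We work in the original coordinates, where the prescribed vector at
$\chi(\alpha)$ is $w(\alpha)D\chi(\alpha)e_2$. Conjugation by $\chi$ changes
only the constants.

Divide $\Xi$ into the slabs $\Xi_t:=\{t/T\leq\alpha_1<(t+1)/T\}$, for
$t=0,\ldots,T-1$. Consider the homeomorphism of the first coordinate that
fixes $0$, has slope $T/8$ on $[(t-1)/T,(t+1)/T]$, and has slope $1/2$
elsewhere. It keeps all nodes in $[0,1]^n$, and it places each node of $\Xi_t$
at distance at least $1/(8T)$ from all the others.
Proposition~\ref{prop:sim} gives $W_t\in\G$, of length $C\log T$, such that
the points $z_{t,\alpha}:=W_t(\chi(\alpha))$ lie in a fixed compact set and
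\[
|z_{t,\alpha}-z_{t,\alpha'}|\geq c/T\qquad
(\alpha\in\Xi_t,\ \alpha'\in\Xi\setminus\{\alpha\}).
\]
By \eqref{eq:der}, the first two derivatives of $W_t^{\pm1}$ are bounded by
$T^C$.

Let $d:=\lceil C_1T\log T\rceil$ and $h:=d^{-n-1}$, with $C_1$ to be chosen.
The map $E$ with components $E_k(x):=(\nu/h)(e^{hx_k/\nu}-1)$ is bi-Lipschitz
on compact sets, uniformly in $h$. Hence
$|E(z_{t,\alpha})-E(z_{t,\alpha'})|^2\in[c/T^2,C]$ for the pairs above. Let
$q$ be the Chebyshev polynomial of degree $d$ for this interval, normalized
by $q(0)=1$. Its modulus on the interval is at most $2e^{-cd/T}$, and its
coefficients are at most $C^d$. For $\alpha\in\Xi_t$ define
\[
\varphi_\alpha(x):=\frac{g(x)}{g(z_{t,\alpha})}\,
q\big(|E(x)-E(z_{t,\alpha})|^2\big).
\]
Given $v\in\R^n$, let $Y_{\alpha,v}$ be the pull-back by $W_t$ of the field
$\varphi_\alpha\,DW_t(\chi(\alpha))v$. It equals $v$ at $\chi(\alpha)$. If
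$C_1$ is large, its modulus at the other points of $\chi(\Xi)$ is at most
$|v|/(2|\Xi|)$. By diagonal dominance, there are vectors $|v_\alpha|\leq C$
such that $Y:=\sum_\alpha Y_{\alpha,v_\alpha}$ takes the prescribed values.

The function $g(x)e^{h\,\iota\cdot x/\nu}$ is a constant multiple of
$g(x-h\iota)$. Expanding $\varphi_\alpha$, we therefore obtain
\[
Y=\sum_{t}\ \sum_{\iota\in\{0,\ldots,2d\}^n}
W_t^*\big(g(\cdot-h\iota)\,w_{t,\iota}\big),\qquad
|w_{t,\iota}|\leq e^{Cd\log d}.
\]
Each term has $C^1$ norm at most $e^{Cd\log d}$, and there are at most $T^C$
terms. Thus
\[
\Theta:=\prod_tW_t^{-1}\Big(\prod_\iota
\exp\big(\tau g(\cdot-h\iota)w_{t,\iota}\big)\Big)W_t
\]
has the stated expansion. An inner factor is a flow of $g\,w_{t,\iota}$
conjugated by a translation, so it has length at most
$2h|\iota|+\tau|w_{t,\iota}|$. By the choice of $h$ and $\tau$, each inner
product has bounded length. The total length is at most $CT\log T$.
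\end{proof}

Extracting a bit from a real number by $T$ letters, each simulated with $T$
digits, would be too expensive. Instead we iterate one fixed chaotic flow,
and we adapt the encoding to its actual dynamics. Put
\[
U_0:=\{\xi\in[-\tfrac32,\tfrac32]^n:\xi_1\leq0.4\},\qquad
U_1:=\{\xi\in[-\tfrac32,\tfrac32]^n:\xi_1\geq0.6\}.
\]

\begin{lemma}\label{lem:bits}
There are a $\chi$-flow $\rho$, a point $o\in[-1,1]^n$, a vector $v_0\neq0$,
a number $\lambda>1$ and a positive integer $C_2$ with the following
property. For every $T$ and all bits $b_0,\ldots,b_{T-1}$ there is
$w\in[-1,1]$ such that, for every $i<T$, the map $\rho^{(C_2+1)T}$ sends the
ball of radius $e^{-CT}$ centered at $o+\lambda^{-C_2T-i}wv_0$ into
$U_{b_i}$.
\end{lemma}

\begin{proof}
Let $f(s):=6s(1-s)$. The map $\xi\mapsto f(\xi_1)e_1$ is the limit, as
$\eta\to0^+$, of the orientation-preserving diffeomorphisms
\[
\xi\mapsto(f(\xi_1)-\eta\xi_2,\ \eta\xi_1,\ \eta\xi_3,\ldots,\eta\xi_n).
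\]
By Lemma~\ref{lem:dense} we can choose a $\chi$-flow $\rho$ as close to it as
we wish in $C^1(Q)$. Then $\rho$ has a fixed point $o$ near $0$. The matrix
$D\rho(o)$ has an eigenvalue $\lambda$ near $6$, with an eigenvector $v_0$
near $e_1$, and its other eigenvalues are near $0$.

Put $\Gamma_j(w):=\rho^j(o+\lambda^{-j}wv_0)$. In a norm for which
$\|D\rho(o)\|=\lambda$, the map $\rho$ is $(\lambda+Cr)$-Lipschitz on the
ball of radius $r$ about $o$. By induction along the orbit, for small $|w|$
the map $\rho^j$ is $2\lambda^j$-Lipschitz on the ball of radius
$2\lambda^{-j}\|wv_0\|$ about $o$. Since
\[
\Gamma_{j+1}(w)=\rho^j\big(o+\lambda^{-j}wv_0+O(\lambda^{-2j}w^2)\big),
\]
we get $|\Gamma_{j+1}(w)-\Gamma_j(w)|\leq C\lambda^{-j}w^2$. We also have
$\Gamma_{j+1}(\lambda w)=\rho(\Gamma_j(w))$. Hence $\Gamma_j$ converges on
every bounded interval, at rate $O(\lambda^{-j})$, to a continuous curve
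$\Gamma$ with
\[
\Gamma(w)=o+wv_0+O(w^2)\ \text{ as }w\to0,\qquad
\rho(\Gamma(w))=\Gamma(\lambda w).
\]

Let $B_0:=[-0.1,0.3]\times[-1,1]^{n-1}$ and
$B_1:=[0.7,1.1]\times[-1,1]^{n-1}$. An arc \emph{crosses} one of these boxes
if it lies in the box and joins its two faces orthogonal to $e_1$. On $B_0$
we have $f'\geq2.4$. So $\rho$ maps the points of $B_0$ in the cone
$|\xi'-o'|\leq|\xi_1-o_1|$ into this cone, and it multiplies $\xi_1-o_1$ by
at least $2$. As $\rho(B_0)$ is close to the first axis, the restriction of
$\Gamma$ to some compact interval $I\ni0$ crosses $B_0$.

The function $f$ takes the values $-0.66$ and $1.26$ on the two faces of each
box. Therefore the image of a crossing arc contains an arc crossing $B_0$
and an arc crossing $B_1$. By induction there is $w\in I$ with
$\Gamma(\lambda^{T-i}w)\in B_{b_i}$ for all $i<T$. Finally,
\begin{align*}
\rho^{(C_2+1)T}\big(o+\lambda^{-C_2T-i}wv_0\big)
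&=\rho^{T-i}\big(\Gamma_{C_2T+i}(w)\big)\\
&=\Gamma(\lambda^{T-i}w)+O(e^{CT}\lambda^{-C_2T}).
\end{align*}
For large $C_2$ the error is less than $0.05$, and \eqref{eq:der} gives the
assertion for the whole ball. Rescaling $v_0$, we may assume that
$I\subset[-1,1]$.
\end{proof}

We now combine the two lemmas. Proposition~\ref{prop:entropy} shows that the
exponent $n+2$ below cannot be increased.

\begin{proposition}\label{prop:mem}
Let $f$ be a table of $T^{n+2}$ bits, and let a circuit of size $s$ compute
an address $\mathrm{ad}(z)$ in this table from $z\in\D_m$. Then
$z\mapsto\big(z,f(\mathrm{ad}(z))\big)$ is implemented by a $\chi$-flow of
length at most $Ts^C$.
\end{proposition}

\begin{proof}
Notice that $s\geq\max(m,\log T)$. By Lemma~\ref{lem:box} we can first move
all the digits of $z$ to its first coordinate. After changing $m$, it
therefore suffices to treat the cells of the points of
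$\mathcal A:=\{z\in\D_m:z'=0\}$, with $m\geq2$. Write
$\mathrm{ad}(z)=(\alpha(z),i(z))\in\Xi\times\{0,\ldots,T-1\}$ and
$f_z:=f(\mathrm{ad}(z))$.

\emph{Step 1: reading the bit.} We construct a $\chi$-flow $\Phi$ of length
at most $T_2:=Ts^C$ with
\begin{equation}\label{eq:read}
\Phi(z)\in U_{f_z}\qquad\text{for all }z\in\mathcal A .
\end{equation}
Let $w(\alpha)$ encode the bits $f(\alpha,\cdot)$ as in Lemma~\ref{lem:bits}.
Let $k$ be an integer equal to a large multiple of $T_1+s$, and let $\Theta$
be given by Lemma~\ref{lem:words} with $\tau=2^{-2k}$. With
$W:=W_{\alpha,k}$, we have $W(z)=\alpha(z)+2^{-k}z$. Hence, by
\eqref{eq:box},
\[
W^{-1}\Theta W(z)=z+2^{-k}\big(w(\alpha(z))e_2+O(e^{T_1}2^{-k})\big).
\]

Next we need a word $R$ that, on the cell of each $z\in\mathcal A$,
multiplies $\xi_2$ by $\lambda^{-i(z)}$ and preserves the other coordinates.
Let $i_j(z)$ be the $j$-th binary digit of $i(z)$, and put
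$\pi_j(z):=\frac12i_j(z)e_2$. Let $R_j$ be a homeomorphism of the second
coordinate, with three affine pieces, that is the identity on
$[-\frac18,\frac18]$ and is the contraction by $\lambda^{-2^j}$ about
$\frac12$ on $[\frac38,\frac58]$. Then
$R:=\prod_jW_{\pi_j,k}^{-1}R_jW_{\pi_j,k}$ has the desired effect. It has
$O(s^3)$ letters and height $O(k)$.

Choose vectors $v_j$, for $1\leq j\leq n$ and $j\neq2$, so that
\[
S(\xi):=o+\lambda^{-C_2T}2^k\xi_2v_0+2^{-k}\sum_{j\neq2}\xi_jv_j
\]
has positive determinant. Then
\[
SRW^{-1}\Theta W(z)=o+\lambda^{-C_2T-i(z)}w(\alpha(z))v_0+O(e^{T_1}2^{-k}).
\]
The words $W$ and $SRW^{-1}$ have $O(s^3)$ letters and height $O(k)$. All the
maps involved are $e^{Cs^3k}$-Lipschitz. By Proposition~\ref{prop:sim} we can
replace the two words by $\chi$-flows of length $Cs^6k$, changing the result
by at most $2^{-k}$. Composing with $\rho^{(C_2+1)T}$ gives \eqref{eq:read}.

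\emph{Step 2: recovering the state.} Choose $\Lambda=e^{CT_2}$ so large that
it bounds the first two derivatives of $\Phi^{\pm1}$ and exceeds a large
multiple of $2^m$. For each $z\in\mathcal A$, the linear form
$v\mapsto(D\Phi(z)^{-1}v)_2$ has norm at least $\Lambda^{-1}$. For a random
unit vector $v$, its modulus is below $\Lambda^{-2}$ with probability
$O(\Lambda^{-1})$. So we can fix a unit vector $v$ with
\[
|(D\Phi(z)^{-1}v)_2|\geq\Lambda^{-2}\qquad\text{for all }z\in\mathcal A .
\]
Let $\vartheta$ be the continuous function that equals $0$ below $0.45$,
equals $1$ above $0.55$, and is affine in between. The map
$P(\xi):=\xi+\Lambda^{-6}\vartheta(\xi_1)v$ is a product of shears followed
by a homeomorphism of the first coordinate. Thus it is a word with a bounded
number of letters.

If $f_z=0$, then $\Phi^{-1}P\Phi(z)=z$. If $f_z=1$, then
\[
\Phi^{-1}P\Phi(z)=z+\Lambda^{-6}D\Phi(z)^{-1}v+O(\Lambda^{-11}).
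\]
In the second case the point is within $O(\Lambda^{-5})$ of $z$, and its
second coordinate has modulus at least $\Lambda^{-8}/2$. Let $P'$ be the odd
homeomorphism of the second coordinate that maps $[0,\Lambda^{-8}/2]$
linearly onto $[0,\frac14]$ and has slope $1$ beyond, followed by the
translation by $\frac12e_2$. If $k'$ is a large multiple of $\log\Lambda$,
then
\[
P'\,\Phi^{-1}P\,\Phi\,W_{\Id,k'}
\]
maps the whole cell of $z$ to within $O(\Lambda^{-5})$ of one of the grid
points $z+(\frac12\pm\frac14f_z)e_2$.

The three words in this product have $O(s^2)$ letters and height $O(T_2)$,
and the factors applied after $W_{\Id,k'}$ are $\Lambda^C$-Lipschitz. We
replace the words by $\chi$-flows with accuracy a large negative power of
$\Lambda$, at a cost $Cs^4T_2$. The resulting $\chi$-flow sends the cell of
$z$ into a cell from which a circuit of size $O(m)$ reads both $z$ and
$f_z$. A last application of Lemma~\ref{lem:box} concludes the proof.
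\end{proof}

\section{Constraint Satisfaction and Random Keys}\label{sec:keys}

A \emph{constraint system} of arity $q$ consists of $N$ constraints on
variables with values in a finite alphabet $\Sigma$. Each constraint $c$
involves $q$ distinct variables, and is given by the set $R_c$ of the
assignments to them that satisfy it. We use the following consequence of the
main theorem of Dinur, Fischer, Kindler, Raz and Safra \cite{DFKRS}.

\begin{theorem}[\cite{DFKRS}]\label{thm:pcp}
For every $\gamma'\in(0,1)$ there are an integer $q$ and a polynomial-time
map from Boolean formulas to constraint systems of arity $q$, with
$|\Sigma|^q\leq N$, that has the following properties. If the formula is
satisfiable, some assignment satisfies all the constraints. Otherwise, every
assignment satisfies at most a fraction $2^{-(\log N)^{\gamma'}}$ of them.
\end{theorem}

Fix a constraint system with $|\Sigma|^q\leq N$. Let $d_v\geq1$ be the number
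of constraints that contain the variable $v$, so that $\sum_vd_v=qN$. Let
$B\geq N^3$ be an integer, and let $t$ be the least even integer with
$0.9^t\leq N^{-2}$. For every variable $v$ and every $\sigma\in\Sigma$, draw
independently a uniform \emph{key}
\[
K_{v,\sigma}\in\{\pm1\}^{Bd_v}.
\]
The number $J$ of keys is at most $qN^2$. Given the family $K$ of all the
keys, an \emph{example} $(\omega,b)$ is generated as follows.
\begin{enumerate}
\item[(i)] Choose uniformly and independently a constraint $c$ and a sign
$b$.
\item[(ii)] For each $\alpha\in R_c$ and each variable $v$ of $c$, choose a
list $r_{\alpha,v}$ of $t$ positions in $\{1,\ldots,Bd_v\}$. All the
positions are uniform and independent. Put
\[
p_\alpha:=\prod_{v\in c}\ \prod_{i\in r_{\alpha,v}}K_{v,\alpha(v)}(i).
\]
\item[(iii)] Form the \emph{message}
$\omega:=\big(c,\,r,\,(b\,p_\alpha)_{\alpha\in R_c}\big)$, where $r$ is the
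family of all the lists.
\end{enumerate}
If an assignment satisfies all the constraints, then its keys, which have
$qBN$ bits in total, suffice to recover $b$ from $\omega$ with $qt$ lookups.
In the opposite case, the next lemma shows that any given decoder works for
very few families of keys.

\begin{lemma}\label{lem:keys}
Let $L\geq1$, and suppose that every assignment satisfies at most a fraction
$\frac1{16}(16L)^{-q}$ of the constraints. If $N$ is large in terms of $q$,
then for every function $h$ from messages to $[-1,1]$ the event
\[
\E:=\big\{K:\ \mathbb E[\,b\,h(\omega)\mid K\,]>1/4\big\}
\]
has probability at most $2^{J-LBN/2}$.
\end{lemma}

\begin{proof}
Assume that $\E$ is not empty. Call a value of $K_{v,\sigma}$ \emph{popular}
if its probability given $\E$ is at least $2^{-Bd_v/2}$. There are at most
$2^{Bd_v/2}$ popular values. Classify the elements of $\E$ according to the
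set of pairs $(v,\sigma)$ at which they take a popular value. Some class
$\E'$, corresponding to a set $S$, has
$\mathbb P(\E')\geq2^{-J}\mathbb P(\E)$. With
$S_v:=\{\sigma:(v,\sigma)\in S\}$, independence of the keys gives
\[
\mathbb P(\E')\leq2^{-\frac B2\sum_vd_v|S_v|}.
\]
So it suffices to prove that $\sum_vd_v|S_v|>LN$. Suppose the contrary.

Call $c$ \emph{covered} if some $\alpha\in R_c$ has $\alpha(v)\in S_v$ for
all $v\in c$. At most $N/16$ constraints have $\sum_{v\in c}|S_v|>16L$.
Assign to each $v$ an independent uniform element of $S_v$, or any symbol if
$S_v$ is empty. Every other covered constraint is then satisfied with
probability at least $(16L)^{-q}$. By the hypothesis, at most $N/8$
constraints are covered in total.

Fix a constraint $c$ that is not covered, and let $K,K'$ be independent and
uniform in $\E'$. Denote by $\varrho_{v,\sigma}\in[-1,1]$ the scalar product
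of $K_{v,\sigma}$ and $K'_{v,\sigma}$, divided by $Bd_v$. If
$\sigma\notin S_v$, each value of $K_{v,\sigma}$ has probability at most
$2^{J-Bd_v/2}$. The binary entropy of $0.05$ is less than $0.3$, so at most
$2^{1+0.3Bd_v}$ strings have correlation greater than $0.9$ in modulus with a
given one. Hence
\[
\mathbb P\big(|\varrho_{v,\sigma}|>0.9\text{ for some }(v,\sigma)\notin S\big)
\leq J\,2^{J+1-B/5}.
\]
Let $\varphi$ be the density of the law of $(r,p)$, for $K$ uniform in $\E'$,
with respect to the uniform law. Let $p'$ be computed from $K'$ with the same
lists $r$. Since these lists are independent,
\[
\int\varphi^2=\mathbb E\prod_{\alpha\in R_c}(1+p_\alpha p'_\alpha)
=\mathbb E\prod_{\alpha\in R_c}
\Big(1+\prod_{v\in c}\varrho_{v,\alpha(v)}^{\,t}\Big).
\]
Every $\alpha\in R_c$ uses a key outside $S$, and $|R_c|\leq N$. Therefore
\[
\int\varphi^2\leq(1+N^{-2})^N+2^NJ\,2^{J+1-B/5}\leq1+\tfrac1{64}
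\]
for large $N$, and so $\int|\varphi-1|\leq1/8$. If $(r,p)$ were uniform, the
message would be independent of $b$. Thus
$|\mathbb E[bh(\omega)\mid c,\E']|\leq1/8$.

Averaging over all the constraints gives
$\mathbb E[bh(\omega)\mid\E']\leq1/4$. This contradicts $\E'\subset\E$.
\end{proof}

\section{Training the Network: Hardness}\label{sec:hard}

We are now in a position to state and prove the main result.

\begin{theorem}\label{thm:main}
Let the system satisfy Assumption~\ref{ass}. Fix rational numbers
$\gamma,\theta\in(0,1)$ and an integer $A\geq0$. There is a randomized
polynomial-time algorithm that turns a Boolean formula into integers $m,T$
and points $x^j,y^j$ with dyadic coordinates, for $j=1,\ldots,M:=2^{nm}$. Put
\[
\e:=M^{-A},\qquad G:=2^{\lceil(\log M)^\gamma\rceil}.
\]
The point $x^j\in[0,1)^n$ is within $\e/M^2$ of the $j$-th point of the grid
$\D_m$, we have $y^j=x^j\pm\e e_1$ and $(GT)^2\leq M^\theta$, and the
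following holds.
\begin{itemize}
\item[(a)] If the formula is satisfiable, there is $u\in\U$ with
$\|u\|_{L^2}\leq T$ such that $|\Phi_u(x^j)-y^j|\leq\e/M$ for all $j$.
\item[(b)] If it is not satisfiable, then with probability at least $2/3$
every $u\in\U$ with $\|u\|_{L^2}\leq GT$ satisfies
$|\Phi_u(x^j)-y^j|\geq\e/2$ for at least $M/3$ indices $j$.
\end{itemize}
The number $M$ can be required to exceed any given constant.
\end{theorem}

\begin{proof}
Fix $\gamma'\in(\gamma,1)$ and apply Theorem~\ref{thm:pcp}. By padding the
formula, we may assume that $N$ is larger than any given constant. Let
$C_0\geq3$ be an integer that will be fixed below and depends only on $n$.
Let $T_0$ be the least power of two not smaller than $N^{C_0}$, and let $M$
be the least power of $2^n$ not smaller than
$T_0^{n+3+\lceil3/\theta\rceil}$. Put
\[
T:=GT_0,\qquad B:=\lfloor T_0^{n+2}/(qN)\rfloor\geq N^3 .
\]
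These numbers are polynomial in $N$. Moreover, $G$ is eventually larger than
every power of $\log N$ and smaller than every positive power of $N$. In
particular, $(GT)^2\leq T_0^3\leq M^\theta$.

Draw the keys, and then $M$ independent examples $(\omega_j,b_j)$, as in
Section~\ref{sec:keys}. With fair coins this can be done up to an
exponentially small error in total variation. A message takes
$O(N\log^2N)$ bits, so we can encode it by an integer $[\omega]<2^{N^2}$. If
$z^1,\ldots,z^M$ are the points of $\D_m$, we output
\[
x^j:=X_j(\omega_j),\quad y^j:=x^j+b_j\e e_1,\quad\text{where}\quad
X_j(\omega):=z^j+2^{-2N^2}[\omega]\,e_1 .
\]

\emph{Proof of (a).} Let $\sigma$ be an assignment that satisfies all the
constraints. Arrange the keys $K_{v,\sigma(v)}$ consecutively in a table of
$T_0^{n+2}\geq qBN$ bits. We construct a $\chi$-flow in three stages. We use
the fact that a fixed analytic map on a compact set can be evaluated to $k$
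digits by a circuit of size $O(k^C)$, with $C$ depending only on $n$. Indeed,
it suffices to store finitely many Taylor polynomials of degree $O(k)$.

The points $\xi^j:=\chi^{-1}(x^j)$ lie in a fixed compact subset of
$(0,1)^n$. Let $m_1:=2N^2+C$, with $C$ a large integer. Then $x^j$ can be
recovered exactly, by evaluating $\chi$ and rounding, from any point within
$2^{1-m_1}$ of $\xi^j$ in the maximum norm. Apply a translation chosen
uniformly in $[0,2^{-m_1}]^n$. With probability at least $1-2nM2^{-N}>0$, it
moves every $\xi^j$ to within $2^{-m_1}(\frac12-2^{-N})$ of a point of
$\D_{m_1}$. We fix such a translation.

From that grid point, a circuit recovers $z^j$ and $\omega_j$. It reads the
constraint $c$ of $\omega_j$ and selects $\alpha:=\sigma|_c\in R_c$. It then
outputs $z^j$, the sign $b_jp_\alpha$, and the addresses in the table of the
$qt$ factors of $p_\alpha$. The circuit contains $\sigma$ but not the keys.
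For large $N$ its size is at most a power of $N$ whose exponent depends only
on $n$. By \eqref{eq:box} and Proposition~\ref{prop:sim}, we can fix $C_0$ so
that a $\chi$-flow of length at most $N^{C_0}$ sends each $\xi^j$ into the
cell of the corresponding output. This completes the first stage.

The state now consists of only $O(\log^2N)$ bits. In the second stage we
apply Proposition~\ref{prop:mem} $qt=O(\log N)$ times, appending to the state
the factors of $p_\alpha$. The total length is $T_0(\log N)^{O(1)}$.

In the third stage, a circuit of size $(\log N)^{O(1)}$ computes $b_j$, and
then $O(\log M)$ digits of $\chi^{-1}(z^j+b_j\e e_1)$. We implement it by
Lemma~\ref{lem:box}. Recall that $|x^j-z^j|\leq2^{-N^2}\leq\e/M^2$. With
enough digits, the composition of the three stages, read in the original
coordinates, sends every $x^j$ to within $\e/M$ of $y^j$. It is generated by a
control of norm $T_0(\log N)^{O(1)}\leq T$.

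\emph{Proof of (b).} By Proposition~\ref{prop:entropy}, the flows with
$\|u\|_{L^2}\leq GT=G^2T_0$ have an $\e/2$-net $\mathcal N$ in
$C^0([0,1]^n)$. This net does not depend on the random choices, and
\[
\log|\mathcal N|\leq C(G^2T_0)^{n+2}\log(G^2T_0)\leq G^{2n+5}BN=o(M).
\]
For $\Phi\in\mathcal N$, let $h^\Phi_j(\omega)\in\{\pm1\}$ be the sign of the
first coordinate of $\Phi(X_j(\omega))-X_j(\omega)$, where the sign of $0$
is $1$. Put $h^\Phi:=\frac1M\sum_jh_j^\Phi$.

Since $\gamma<\gamma'$ and $q$ is constant, Lemma~\ref{lem:keys} applies with
$L:=G^{2n+6}$. Except with probability
$|\mathcal N|\,2^{J-LBN/2}=o(1)$, the keys satisfy
$\mathbb E[b\,h^\Phi(\omega)\mid K]\leq1/4$ for all $\Phi\in\mathcal N$. Fix
such keys. By Hoeffding's inequality, except with probability
$|\mathcal N|e^{-M/288}=o(1)$, we have
\[
\frac1M\sum_{j=1}^Mb_j\,h_j^\Phi(\omega_j)\leq\frac13
\qquad\text{for all }\Phi\in\mathcal N .
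\]
Thus every $\Phi\in\mathcal N$ has $h_j^\Phi(\omega_j)\neq b_j$ for at least
$M/3$ indices. For these indices $|\Phi(x^j)-y^j|\geq\e$. As $\mathcal N$ is
an $\e/2$-net, (b) follows.
\end{proof}

We apply the theorem to the functional \eqref{eq:cost}. Assume that, for some
positive constants $c_a,C_a$, the loss satisfies
\begin{equation}\label{eq:loss}
c_a\min(|z|^2,1)\leq a(z)\leq C_a|z|^2 .
\end{equation}
This includes $|z|^2$ and the loss $\sqrt{1+|z|^2}-1$ of \cite{S}. An
instance consists of the data and of $\beta$, all rational and written in
binary.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass} and \eqref{eq:loss} hold, and suppose that
$\mathsf{NP}\neq\mathsf{RP}$. Fix $\gamma,\theta\in(0,1)$ and an integer
$k\geq1$.
\begin{itemize}
\item[(i)] No randomized polynomial-time algorithm approximates
$\inf_\U\F^M$ within a factor $2^{(\log M)^\gamma}$. This holds even for
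instances whose inputs are within $M^{-k}$ of the points of a uniform grid,
and whose labels come from a diffeomorphism $\Psi$, diffeotopic to the
identity, with $\|\Psi-\Id\|_{C^k}\leq1/M$.
\item[(ii)] There is $c>0$, depending only on $a$, such that no randomized
polynomial-time algorithm approximates $\inf_\U\F^M$ within the additive
error $c$. This holds even for instances with $\beta\geq M^{-\theta}$, with
data in $[-2,2]^n$, and with labels given by a diffeomorphism diffeotopic to
the identity.
\end{itemize}
\end{corollary}

\begin{proof}
We may assume that $\gamma$ and $\theta$ are rational. Take the data of
Theorem~\ref{thm:main}, and put $\beta:=\e^2/(GT)^2$. In case (a), for large
$M$,
\[
\inf\F^M\leq C_a\frac{\e^2}{M^2}+\frac{\e^2}{2G^2}\leq\frac{\e^2}{G^2}.
\]
On the event described in (b), every control either has norm greater than
$GT$ or misses a third of the labels. Hence
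\[
\inf\F^M\geq\e^2\min\{1/2,\,c_a/12\}.
\]
For large $M$, an approximation within the factor $G$ separates the two
cases. If $A=0$, so does an approximation within a small additive constant.
Either algorithm would place $\mathsf{NP}$ in $\mathsf{BPP}$, which implies
$\mathsf{NP}=\mathsf{RP}$.

It remains to exhibit the targets. For (i), take $A:=k+2$. Let $\varphi$ be a
smooth function supported in the ball of radius $1/4$, with $\varphi(0)=1$,
and put
\[
\Psi(x):=x+\e\sum_{j}b_j\,\varphi\big(2^m(x-x^j)\big)e_1 .
\]
The terms have disjoint supports. So $\Psi(x^j)=y^j$, and
$\|\Psi-\Id\|_{C^k}\leq CM^{k/n-A}\leq1/M$ for large $M$. The segment from
$\Id$ to $\Psi$ is a diffeotopy. For (ii), take $A=0$. Then
$\beta\geq M^{-\theta}$, and the labels $x^j\pm e_1$ are distinct because
$x^j\in[0,1)^n$. By ensemble controllability \cite[Theorem~6.3]{AS}, they are
the images of the inputs under a flow of \eqref{eq:gauss}.
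\end{proof}

\begin{remark}
Producing a good control is hard as well. Suppose that $\nu$ is rational and
that each field has the form $Bx+b+g(x)p(x)$ with rational coefficients. Let
an algorithm return a piecewise constant control with rational data, such
that $\F^M(u)\leq G\inf\F^M$. In case (a) we get $\F^M(u)\leq\e^2/G$. So
$\|u\|_{L^2}\leq GT$, and more than two thirds of the labels are fitted
within $\e/4$. In case (b) no control of this norm fits that many labels
with error less than $\e/2$.

These alternatives can be told apart in polynomial time. By the first
argument in the proof of Proposition~\ref{prop:entropy}, the trajectory
through a real point $x$ with a constant unit control is holomorphic, and of
size $O(1+|x|)$, on a fixed disc of complex times. Hence polynomially many
Taylor steps, of polynomial order and precision, compute $\Phi_u(x^j)$ within
$\e/10$. Therefore no such algorithm runs in randomized polynomial time
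unless $\mathsf{NP}=\mathsf{RP}$. This applies in particular to the two
methods of \cite{S}, run with polynomially many layers, iterations and
digits, when their output is evaluated by \eqref{eq:cost}.
\end{remark}

\section*{Conclusions}

For the Gaussian system and its enlargements satisfying
Assumption~\ref{ass}, every finite dataset generated by a diffeomorphism can
be fitted exactly. Nevertheless, the optimal regularized cost is
$\mathsf{NP}$-hard to approximate under randomized reductions, already in the
plane. The mechanism is that the norm of a control measures, up to
logarithmic factors and a fixed power, the amount of information that its
flow can use. Minimizing the norm therefore amounts, on our instances, to
searching for a short explanation of the data. Unless
$\mathsf{NP}=\mathsf{RP}$, a polynomial-time guarantee for the minimization
of \eqref{eq:cost} must use hypotheses beyond universality of the system,
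smoothness of the target and uniform spacing of the inputs.

We have not treated inputs that lie exactly on a grid, the Euler
discretization with a prescribed polynomial depth, or arbitrary analytic
systems with the universal approximation property. For the last problem, the
missing ingredient is a pair of matching bounds like those of
Propositions~\ref{prop:entropy} and~\ref{prop:mem}.

\begin{thebibliography}{99}

\bibitem{AS} A.~Agrachev, A.~Sarychev. Control on the manifolds of mappings
with a view to the deep learning. \emph{J. Dyn. Control Syst.} 28 (2022).
arXiv:2008.12702.

\bibitem{Ar} V.~I. Arnold. \emph{Geometrical Methods in the Theory of
Ordinary Differential Equations}. Second edition, Springer, 1988.

\bibitem{ADR} Y.~Aumann, Y.~Z. Ding, M.~O. Rabin. Everlasting security in the
bounded storage model. \emph{IEEE Trans. Inform. Theory} 48 (2002).

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, R.~Meir. Almost linear
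VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}
10 (1998).

\bibitem{B} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J.
Res. Develop.} 17 (1973).

\bibitem{BR} A.~Blum, R.~L. Rivest. Training a 3-node neural network is
NP-complete. \emph{Neural Networks} 5 (1992).

\bibitem{CLLS} J.~Cheng, Q.~Li, T.~Lin, Z.~Shen. Deep learning and the rate
of approximation by flows. arXiv:2603.15363 (2026).

\bibitem{CLT} C.~Cuchiero, M.~Larsson, J.~Teichmann. Deep neural networks,
generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math.
Data Sci.} 2 (2020).

\bibitem{DFKRS} I.~Dinur, E.~Fischer, G.~Kindler, R.~Raz, S.~Safra. PCP
characterizations of NP: toward a polynomially-small error-probability.
\emph{Comput. Complexity} 20 (2011).

\bibitem{E17} W.~E. A proposal on machine learning via dynamical systems.
\emph{Commun. Math. Stat.} 5 (2017).

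\bibitem{FH} V.~Froese, C.~Hertrich. Training neural networks is NP-hard in
fixed dimension. \emph{Adv. Neural Inf. Process. Syst.} 36 (2023).

\bibitem{HR17} E.~Haber, L.~Ruthotto. Stable architectures for deep neural
networks. \emph{Inverse Problems} 34 (2018).

\bibitem{H} S.~Hirahara. NP-hardness of learning programs and partial MCSP.
\emph{Proc. 63rd IEEE Symposium on Foundations of Computer Science} (2022).

\bibitem{J} A.~Jacot. Deep learning as a convex paradigm of computation:
minimizing circuit size with ResNets. arXiv:2511.20888 (2025).

\bibitem{KT} A.~N. Kolmogorov, V.~M. Tikhomirov. $\e$-entropy and
$\e$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).

\bibitem{Mo} C.~Moore. Generalized shifts: unpredictability and
undecidability in dynamical systems. \emph{Nonlinearity} 4 (1991).

\bibitem{Mu} T.~Musat. Minimum neural weight norm = Kolmogorov complexity.
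arXiv:2605.10878 (2026).

\bibitem{P} R.~S. Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math.
Soc.} 11 (1960).

\bibitem{PE} M.~Pilanci, T.~Ergen. Neural networks are convex regularizers:
exact polynomial-time convex optimization formulations for two-layer
networks. \emph{Proc. 37th International Conference on Machine Learning}
(2020).

\bibitem{S} A.~Scagliotti. Deep Learning approximation of diffeomorphisms via
linear-control systems. \emph{Math. Control Relat. Fields} 13 (2023).
arXiv:2110.12393.

\bibitem{Tu} D.~Turaev. Maps close to identity and universal maps in the
Newhouse domain. \emph{Comm. Math. Phys.} 335 (2015). arXiv:1009.0858.

\end{thebibliography}

\end{document}
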